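# The Approximability of K-Way Ratio-Cut Partitioning of Netlists

Claude

*Autonomous unpublished manuscript*

***Abstract*—The k-way ratio-cut metric of Chan, Schlag, and Zien was designed for circuit netlists, but its spectral theory concerns graphs. We determine how its approximability on netlists depends on k. A randomized polynomial-time algorithm finds a partition of n modules into exactly k parts whose expected cost is within $O(k\log n)$ of the optimum. Conversely, unless SAT has randomized subexponential-time algorithms, no polynomial-time algorithm achieves a factor $k^{1-\epsilon}2^{(\log n)^{1-\epsilon}}$ for any fixed $\epsilon>0$ when net sizes are unrestricted. Under the same conditions, this lower bound also holds for balanced partitioning with the connectivity metric and for hypergraph small-set expansion, even with greatly relaxed size limits. In contrast, the other k-way metric considered by Chan, Schlag, and Zien can be approximated on netlists within $O(\sqrt{\log n})$ for every k.**

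***Index Terms*—Multiway partitioning, ratio-cut metric, hypergraphs, net models, approximation algorithms, hardness of approximation.**

## I. Introduction

When a circuit is divided among several chips, a net uses one pin on every chip that it leaves. Chan, Schlag, and Zien [1] proposed to judge a k-way partition by the sum, over its parts, of the cut of the part divided by its size. Under the name *scaled cost*, this became a standard objective for netlist partitioning [2].

Their method replaces each net by a weighted clique, called a *net model*, and partitions the resulting graph by its eigenvectors. The graph step is now well understood, and several k-way graph problems can be approximated with a loss only logarithmic in k. The first step has no comparable guarantee. A graph edge meets at most two parts, whereas a net may meet all k. It is natural to ask whether a better net model, or a method that works on the netlist directly, can avoid a loss proportional to k.

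This paper shows that in the worst case essentially none can, under the following standard assumption. It is weaker than the randomized exponential time hypothesis.

*Hypothesis H:* For some $\eta>0$, satisfiability of formulas of length $L$ has no bounded-error randomized algorithm with running time $2^{O(L^\eta)}$.

There are three main results:

1) a linear programming lower bound on the k-way ratio cut of a netlist, and a randomized rounding into exactly k parts that loses a factor $O(k\log n)$;
2) a proof that, under Hypothesis H and with unrestricted net sizes, the exponent of k cannot be lowered, even if $\log n$ is replaced by $2^{(\log n)^{1-\epsilon}}$; and
3) a randomized $O(\sqrt{\log n})$-approximation on netlists for the alternative k-way metric discussed in [1].

The second result comes from a nearly extreme gap. In one case the netlist has k equal parts, and the average net meets at most $k^\delta$ of them. In the other, the average net meets at least $k^{1-2\delta}$ parts of *every* partition into k equal parts. Under Hypothesis H the two cases cannot be distinguished in polynomial time.

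## II. Problem Formulation

A *netlist* consists of a set $V$ of $n$ modules and a list of $m$ nonempty subsets of $V$, called nets. Nets may be repeated. For $S\subseteq V$, let $E(S)$ be the number of nets that meet both $S$ and $V\setminus S$. For a partition $\mathcal P=\{P_1,\dots,P_k\}$ into nonempty parts, with $2\le k\le n$, the ratio-cut cost is

$$cost(\mathcal P)=\sum_{h=1}^k\frac{E(P_h)}{|P_h|}.\tag{1}$$

The number k is part of the input. Dividing (1) by $n(k-1)$ gives the scaled cost and does not affect approximation factors. We write $\kappa(e)$ for the number of parts that net $e$ meets. The *connectivity metric* $\sum_e(\kappa(e)-1)$ is a principal objective of current hypergraph partitioners [3]. Logarithms are to base 2.

For graphs, [1] bounds (1) from below by the sum of the k smallest Laplacian eigenvalues. Lee, Oveis Gharan, and Trevisan [4] showed that k small eigenvalues in turn yield k sparse cuts, and Li [5] obtained the sharp factor $\sqrt{\log k}$ in that inequality. Balanced k-way partitioning [6] and expansion of sets of size $n/k$ [7] can be approximated on graphs within $O(\sqrt{\log n\log k})$ if the size limit is relaxed by a constant factor.

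For hypergraphs, the closest work is that of Louis and Makarychev [8]. They approximate the minimum of $E(S)/|S|$ over $|S|\le n/2$ within $O(\sqrt{\log n})$. For $|S|\le n/k$, with a slightly relaxed size limit, their factor is $O(k\log k\log\log k\sqrt{\log n})$. They also show that the integrality gap of their semidefinite relaxation is at least linear in k. Under Hypothesis H, Section IV extends this barrier from one relaxation to all polynomial-time algorithms.

The earlier hardness results are of two kinds. The first gives constant factors. Two-way ratio cut has no approximation scheme under Hypothesis H [9], and a recent preprint shows NP-hardness within every constant [10]. Manurangsi [11] obtained a strong constant gap for hypergraph bisection from the Small Set Expansion Hypothesis. The second kind gives almost polynomial factors when a size limit must be obeyed exactly [12], [13]. These results hold already for $k=2$, where the ratio cut can be approximated within $O(\sqrt{\log n})$, so they do not transfer to (1).

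## III. An $O(k\log n)$ Approximation

### A. A Lower Bound From the Ratioed Partition Matrix

The *ratioed partition matrix* of [1] has entry $1/|P_h|$ when two modules both lie in $P_h$, and 0 otherwise. We relax it to a nonnegative matrix $[x_{uv}]$ accompanied by a pseudometric $\rho$ on $V$:

$$\begin{aligned}\text{minimize }\ &\sum_e \operatorname{diam}_\rho(e)\\ \text{subject to }\ &\sum_v x_{vv}=k,\qquad \sum_v x_{uv}=1\ \text{ for all }u,\\ &\rho(u,v)\ge x_{vv}-x_{uv}\ \text{ for all }u,v.\end{aligned}\tag{2}$$

This is a linear program of polynomial size. Let $LP$ be its value.

Given $\mathcal P$, take its ratioed partition matrix. Put $\rho=0$ within each part, and $\rho=1/|P_g|+1/|P_h|$ between distinct parts $P_g$ and $P_h$. This solution is feasible, and the diameter of each net is at most the net's contribution to (1). Hence $LP\le cost(\mathcal P)$.

Fix an optimal solution. For nonempty $Z\subseteq V$ we have $\rho(v,Z)\ge x_{vv}-\sum_{z\in Z}x_{zv}$. Summing over $v$ gives

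$$\sum_v\rho(v,Z)\ge k-|Z|.\tag{3}$$

### B. Embedding Into a Tree

We use the random hierarchy of Fakcharoenphol, Rao, and Talwar [14]. Its analysis is repeated here because we need it for whole nets.

Let $\Delta$ be the diameter of $V$, which is positive by (3). Choose a random order of $V$ and a uniform $\zeta\in[1/4,1/2]$, and put $r_i=\zeta\Delta2^{-i}$. The root, at level 0, is $V$. At level $i\ge1$, assign each module to the first module in the order within distance $r_i$ of it. Split each node of level $i-1$ into children according to this assignment.

A node of level $i$ has diameter at most $\Delta2^{-i}$. Stop when this is below the least positive distance, which takes polynomially many levels. A node $C$ of level $i\ge1$ has length $len(C)=\Delta2^{1-i}$, and the root has length 0. Define

$$D_e=\max_{v\in e}\sum_{C:\ v\in C,\ e\not\subseteq C}len(C),\qquad D=\sum_eD_e.$$

*Lemma 1:* We have $\mathbb E D\le32(1+\ln n)LP$. Moreover, for every nonempty $Z\subseteq V$,

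$$\sum_{C:\ C\cap Z=\emptyset}len(C)\,|C|\ge k-|Z|.\tag{4}$$

*Proof:* Consider the deepest node that contains $v$ and meets $Z$. If it is a leaf, then $\rho(v,Z)=0$. Otherwise its child containing $v$ misses $Z$ and has length at least $\rho(v,Z)$. Thus (3) implies (4).

If $e$ is first split at level $i$, then $D_e\le4\Delta2^{-i}\le16r_i$. Let $c$ be the first module in the order with $\rho(c,e)\le r_i$. Since $e$ is split, $r_i$ lies in the interval $I_c=[\rho(c,e),\,\rho(c,e)+\operatorname{diam}(e)]$. Given $\zeta$, the $j$th closest module to $e$ plays the role of $c$ at level $i$ with probability at most $1/j$.

The ranges of the $r_i$ do not overlap, and on each range $r$ times the density of $r_i$ is at most 2. Hence $\sum_i\mathbb E[r_i\mathbf 1(r_i\in I_c)]\le2\operatorname{diam}(e)$ for each module $c$. Summing over $j$ gives $\mathbb ED_e\le32(1+\ln n)\operatorname{diam}(e)$. □

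### C. From the Tree to Exactly K Parts

The *mass* $W(C)$ of a node is the sum of $len(C')|C'|$ over $C$ and its descendants $C'$. A *group* is a family of disjoint nodes, and its mass is the sum of their masses. The next proof borrows the terms prototype and outsider from [1].

*Lemma 2:* In polynomial time one can find k groups with pairwise disjoint unions whose masses satisfy $\sum_{h=1}^k1/W_h\le40k$.

*Proof:* Call a node *heavy* if its mass is at least $1/16$. The root is heavy by (4). Let $B_1,\dots,B_j$ be the heavy nodes with no heavy child. They are disjoint, so if $j\ge k$ any k of them suffice. Assume $r=k-j\ge1$.

From each $B_i$ descend to a leaf, always moving to a child of largest mass, and choose a *prototype* $z_i$ in that leaf. Call the maximal nodes containing no prototype *outsiders*. They are disjoint, and by (4) their total mass is at least $r$. None is heavy, because every heavy node contains some $B_i$.

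Let $M_i$ be the total mass of the outsiders inside $B_i$. Let $M_0$ be the mass of the remaining outsiders, which are disjoint from all the $B_i$. Call an index $i\in\{0,\dots,j\}$ *large* if $M_i>1/4$, and *small* otherwise. We start with the $j$ groups $\{B_i\}$.

Suppose the large indices have total mass at least $r/2$. For each large $i$, pack its outsiders greedily into groups of mass in $[1/16,1/8)$, leaving less than $1/16$ unused. This gives at least $8M_i-1/2\ge2M_i+1$ groups. Add them, and discard $\{B_i\}$ if $i\ge1$. There are now at least $j+r=k$ groups of mass at least $1/16$, and we keep k of them.

Otherwise the small indices have total mass at least $r/2$. There are at most k indices, so those with $M_i<r/(4k)$ contribute at most $r/4$. Hence at least $r$ small indices have $M_i\ge r/(4k)$. We select $r$ of them and gain one group from each:

1) If $i=0$, its outsiders form a new group.
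2) If $i\ge1$ and some outsider $C$ in $B_i$ has mass at least $M_i/3$, then $C$ has a sibling $C'$ on the path to $z_i$, and $W(C')\ge W(C)$. Replace $\{B_i\}$ by $\{C\}$ and $\{C'\}$.
3) In the remaining case, collect outsiders in $B_i$ until their mass first reaches $M_i/3$. The others also have mass at least $M_i/3$. Replace $\{B_i\}$ by these two groups.

There are now k groups. At most $2r$ are new, and each new group has mass at least $r/(12k)$. Thus $\sum_h1/W_h\le16k+24k$. □

*Theorem 1:* For every netlist and every $2\le k\le n$, a randomized polynomial-time algorithm finds a partition $\mathcal P$ into exactly k parts with

$$\mathbb E\,cost(\mathcal P)\le2560\,k(1+\ln n)\,LP.$$

In particular, it is an $O(k\log n)$-approximation for (1).

*Proof:* For the $h$th group of Lemma 2, let $f=\sum len(C)\mathbf 1_C$, summed over the nodes of the group and their descendants. Then

$$\int_0^\infty|\{f>t\}|\,dt=W_h,\qquad\int_0^\infty E(\{f>t\})\,dt=\sum_e\Big(\max_ef-\min_ef\Big)\le D.$$

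So some nonempty level set $S_h$ has $E(S_h)/|S_h|\le D/W_h$. These k sets are disjoint, and their ratios sum to at most $40kD$.

Number them so that $S_k$ is largest, and add all unassigned modules to $S_k$ to form $P_k$. A net cut by $P_k$ is cut by some $S_h$ with $h<k$, and $|P_k|\ge|S_h|$. Therefore $E(P_k)/|P_k|\le\sum_{h<k}E(S_h)/|S_h|$. The partition costs at most $80kD$, and Lemma 1 completes the proof. □

The argument is unchanged if nets carry nonnegative rational weights.

## IV. A Nearly Linear Lower Bound

Let $\mu(S)$ be the fraction of modules that lie in $S$, and let $\Gamma(S)$ be the fraction of nets that meet $S$. We often specify a netlist by describing a random net. Rational probabilities are realized by repeating nets.

We begin with a small gap in $\Gamma$ for a single set and enlarge it by taking products. The main step then turns a gap for one set into a nearly extreme gap for a whole partition. A second product makes k large.

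### A. Products of Netlists

The product of two netlists has module set $V\times V'$ and one net $e\times e'$ for each pair of nets. It was used to amplify expansion gaps in [15]. We need a bound that holds for all set sizes at once. Its proof is the classical passage from an isoperimetric inequality to a Sobolev inequality.

*Lemma 3:* Let $0<\theta\le1$. If two netlists satisfy $\Gamma(S)\ge c\,\mu(S)^\theta$ and $\Gamma'(S)\ge c'\mu'(S)^\theta$ for all sets, then their product satisfies the same inequality with constant $cc'$.

*Proof:* For $S\subseteq V\times V'$, let $S_v=\{v':(v,v')\in S\}$ and $f(v)=\mu'(S_v)^\theta$. The fraction of product nets meeting $S$ is

$$\mathbb E_e\,\Gamma'\Big(\bigcup_{v\in e}S_v\Big)\ge c'\,\mathbb E_e\max_{v\in e}f(v)=c'\int_0^\infty\Gamma(\{f>t\})\,dt\ge cc'\int_0^\infty\|\mathbf 1_{f>t}\|\,dt,$$

where the norm is that of $L^{1/\theta}(\mu)$. By Minkowski's inequality, the last integral is at least $\|f\|$, which is the $\theta$th power of the density of $S$. □

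### B. The Starting Gap

The only hardness result that we import is Khot's quasi-random PCP [16], which is also stated in [9]. In our notation it gives the following.

*Khot's Theorem:* For every $\epsilon_0>0$ there are an integer $d$, rationals $0<a<b<1$, and a randomized algorithm that maps a formula of length $L$ to a netlist $H_0$ in time $2^{O(L^{\epsilon_0})}$. The netlist has an even number $n_0$ of modules, each lying in at most a $d/n_0$ fraction of the nets. With probability at least 0.9:

1) if the formula is satisfiable, some $A_0$ with $\mu(A_0)=1/2$ has $\Gamma(A_0)\le a$;
2) if it is unsatisfiable, every $S$ with $\mu(S)=1/2$ has $\Gamma(S)\ge b$.

Here the modules are proof positions, and a net is the set of $d$ positions read in one test. Each query is uniformly distributed. The probability that all queries fall in a given half of the proof is at least $(1-O(1/d))2^{1-d}$ for some half in case 1. In case 2 it is at most $2^{-d}+2^{-20d}$ for every half. Taking complements gives the form above. We refer to the two outcomes as the *yes case* and the *no case*.

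*Lemma 4:* There are constants $0<\alpha<\beta<1$, depending only on $a,b,d$, and a netlist $H_1$ on the same modules, computable from $H_0$ in polynomial time, with the following properties. In the yes case, $\Gamma(A_0)\le\alpha$. In the no case, $\Gamma(S)\ge\beta\sqrt{2\mu(S)}$ for all $S$.

*Proof:* Let $w=(b-a)/(4(d+1)^2)$. A random net of $H_1$ is a random net of $H_0$ with probability $w$, a random singleton with probability $2(1-w)/3$, and the whole module set otherwise. Put

$$\alpha=\tfrac23(1-w)+wa,\qquad\beta=\tfrac23(1-w)+w\,\frac{a+b}2.$$

The yes case is immediate.

In the no case, let $S$ be nonempty, $z=\sqrt{2\mu(S)}$, and $\xi=|1-z|$. Compare $S$ with a superset or subset of density $1/2$. This shows that the fraction of nets of $H_0$ meeting $S$ is at least

$$b-d\,(\tfrac12-\mu(S))^+\ge b-d\xi\ge bz-(d+1)\xi.$$

The other nets contribute $(1-w)(1+z^2)/3=(1-w)(2z+\xi^2)/3$. Since $w\le1/4$,

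$$\Gamma(S)\ge z\left[\tfrac23(1-w)+wb\right]+\left[\xi^2/4-w(d+1)\xi\right].$$

The last bracket is at least $-w^2(d+1)^2=-w(b-a)/4$. It is negative only when $\xi<4w(d+1)\le1/2$, and then $z>1/2$. It is therefore always at least $-zw(b-a)/2$, which gives $\Gamma(S)\ge\beta z$. □

### C. Reaching a Set With a Shared Pool of Nets

Our next modules will be long tuples of old modules. A new net offers two random values in each coordinate, together with one pool of old nets shared by all coordinates. The following lemma shows that such a net is likely to meet any given set of tuples that is not too small. What matters is that the expected number of coordinates needing the pool is bounded independently of the tuple length. Steering a conditional probability one coordinate at a time is a familiar device in the study of controlled random processes [17].

*Lemma 5:* Let $\tau,q,\gamma,s>0$, and suppose every $T\subseteq V$ with $\mu(T)\ge\tau$ has $\Gamma(T)\ge q$. Choose $x',x''\in V^R$ and nets $e_1,\dots,e_J$ uniformly and independently, and put

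$$X=\prod_{i=1}^R\big(\{x_i',x_i''\}\cup e_1\cup\dots\cup e_J\big).\tag{5}$$

Then every $S\subseteq V^R$ of density at least $s$ satisfies

$$\Pr[X\cap S=\emptyset]\le\frac{3(\gamma+\tau R)}{s^2}+\frac1{\gamma qJ}.$$

*Proof:* Extend $e_1,\dots,e_J$ to an infinite independent sequence. We choose $x_1,\dots,x_R$ in order. Let $p_i$ be the fraction of completions of $(x_1,\dots,x_i)$ that lie in $S$. Thus $p_0\ge s$, and $p_R$ indicates whether $x\in S$.

At step $i$, condition on everything seen so far. Let $\phi(v)$ be the value that $p_i-p_{i-1}$ would have if $x_i=v$. For uniform $v$ it has mean zero, and $|\phi|\le1$. Let $T=\{v:\phi(v)>\gamma\}$. We will write $p_i-p_{i-1}=g_i+z_i$, where $g_i\ge0$ and $z_i$ has conditional mean zero.

*Pool step:* If $\mu(T)\ge\tau$, read unread nets in order until one meets $T$, and take $x_i$ in the intersection. The expected number of nets read is at most $1/q$. Put $g_i=p_i-p_{i-1}>\gamma$ and $z_i=0$.

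*Free step:* If $\mu(T)<\tau$, let $x_i$ be whichever of $x_i',x_i''$ has the larger value of $\phi$. Call the two values $\phi'$ and $\phi''$, and let $Y=\max(\phi',\phi'')$. Put $g_i=\mathbb EY$ and $z_i=Y-g_i$.

To bound the variance of a free step, let $h=\mathbb E\phi^+=\mathbb E\phi^-$. Then $h\le\min(1,\gamma+\tau)$, and Jensen's inequality gives

$$g_i=\tfrac12\mathbb E|\phi'-\phi''|\ge\tfrac12\mathbb E|\phi'|=h.$$

Considering the sign of $Y$ shows that

$$Y^2\le(\phi'^{+})^2+(\phi''^{+})^2+\phi'^{-}\phi''^{-}.$$

Since $\mathbb E(\phi^+)^2\le\gamma h+\tau$, we obtain

$$\mathbb Ez_i^2\le2(\gamma h+\tau)+h^2\le3\gamma g_i+3\tau.\tag{6}$$

Now remove the conditioning. We have $p_R=p_0+\sum g_i+\sum z_i$, and the $z_i$ are martingale differences. Hence $\mathbb E\sum g_i\le1$, and (6) gives $\mathbb E(\sum z_i)^2\le3\gamma+3\tau R$. If $x\notin S$, then $\sum z_i\le-s$. By Chebyshev's inequality this has probability at most $3(\gamma+\tau R)/s^2$.

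Each pool step has $g_i>\gamma$, so the expected number of pool steps is at most $1/\gamma$. The expected total number of nets read is therefore at most $1/(\gamma q)$. More than $J$ are read with probability at most $1/(\gamma qJ)$. Outside these two events, $x\in X\cap S$. □

### D. The K-Way Gap

*Theorem 2:* Let $0<\delta<1$ and $\eta>0$. There is a randomized algorithm that maps a formula of sufficiently large length $L$, in time $2^{O(L^\eta)}$, to a netlist on $n$ modules and an integer k dividing $n$. They satisfy $\log k\ge\max\{L^{\eta/2},(\log n)^{1-\delta}\}$, and each set $S$ contains at most a $\mu(S)$ fraction of the nets. With probability at least 0.9:

1) if the formula is satisfiable, there is a partition into k equal parts in which the average of $\kappa(e)$ is at most $k^\delta$;
2) if it is unsatisfiable, every set $S$ has $\Gamma(S)\ge k^{-\delta}\mu(S)^\delta$.

*Proof:* Apply Khot's Theorem with $\epsilon_0=\eta\delta/2$, and then Lemma 4.

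*Parameters.* Choose a positive integer $\ell$ with $6\ell+9\le2^{\delta\ell}$, and put

$$K=2^\ell,\qquad s=K^{-1/\delta},\qquad\gamma=s^2/24.$$

For a positive integer $t$, put

$$R=\ell2^t,\qquad\tau=\gamma/R,\qquad q=\beta^t\sqrt{\gamma/\ell},\qquad J=\lceil4/(\gamma q)\rceil.$$

Since $\alpha<\beta<1$, we can fix $t$ so that $J\alpha^t\le1/K$. None of these numbers depends on $L$.

*The first product.* Let $H_2$ be the product of $t$ copies of $H_1$ and of the netlist on $\{1,\dots,K\}$ whose only net is the whole set. Call the last coordinate of a module its *label*.

In the yes case, $A=A_0^t\times\{1,\dots,K\}$ has density $2^{-t}$ and $\Gamma(A)\le\alpha^t$. In the no case, Lemma 3 gives $\Gamma(T)\ge\beta^t\sqrt{2^t\mu(T)}$ for all $T$. In particular, $\mu(T)\ge\tau$ implies $\Gamma(T)\ge q$.

*The pool.* The modules of $H_3$ are the $R$-tuples of modules of $H_2$. To draw a net, draw $X$ from $H_2$ as in (5), and then with probability $1/K$ replace it by the whole module set.

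In the no case, Lemma 5 gives $\Gamma(S)\ge1/2$ whenever $\mu(S)\ge s$. A nonempty set with $\mu(S)<s$ has $\Gamma(S)\ge1/K=s^\delta$. Hence

$$\Gamma(S)\ge\tfrac12\mu(S)^\delta\quad\text{for all sets }S\text{ of }H_3.\tag{7}$$

In the yes case, color a tuple by the label of its first coordinate that lies in $A$. If there is no such coordinate, use color 1. Labels are uniform and independent of membership in $A$, so each color has density at most

$$1/K+(1-2^{-t})^R\le1/K+e^{-\ell}\le2/K.$$

We next count the colors on a random net. With probability at most $1/K+J\alpha^t\le2/K$, either the net is the whole set or some $e_j$ meets $A$. These events contribute at most 2 to the expected count. Otherwise, every color on the net except possibly color 1 is the label of a coordinate of $x'$ or $x''$ that lies in $A$. The expected number of such coordinates is $2R2^{-t}=2\ell$. So the average net of $H_3$ meets at most $2\ell+3$ colors.

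*The second product.* Output the product of $u=\lceil L^{\eta/2}\rceil$ copies of $H_3$, with $k=K^u$. Since $K$ divides the number of modules of $H_3$, k divides $n$.

In the no case, (7) and Lemma 3 give $\Gamma(S)\ge2^{-u}\mu(S)^\delta\ge k^{-\delta}\mu(S)^\delta$.

In the yes case, the product coloring has k classes, each of size at most $2^un/k$. The average net meets at most $(2\ell+3)^u$ classes. List the modules class by class and cut the list into k equal intervals. Each class meets at most $2^u+1\le3^u$ intervals. The average net therefore meets at most $(6\ell+9)^u\le k^\delta$ intervals.

A random net of $H_3$ contains the uniformly distributed module $x'$. Hence a random output net also contains a uniformly distributed module, and it lies inside $S$ with probability at most $\mu(S)$.

Finally, $H_3$ has size $2^{O(L^{\epsilon_0})}$. The output size and the running time are thus $2^{O(L^{(1+\delta)\eta/2})}$. It follows that $(\log n)^{1-\delta}=O(L^{(1-\delta^2)\eta/2})$, which is at most $u\le\log k$ for large $L$. □

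### E. Consequences for Partitioning

*Theorem 3:* Assume Hypothesis H, and let $0<\epsilon<1$. On netlists with unrestricted net sizes, no randomized polynomial-time algorithm achieves a factor

$$k^{1-\epsilon}\,2^{(\log n)^{1-\epsilon}}$$

for any of the following problems:

1) minimizing the k-way ratio-cut cost (1);
2) minimizing the connectivity metric over partitions into k equal parts, even if the output may have any number of parts, each of size at most $k^{\epsilon/2}n/k$;
3) minimizing $E(S)/|S|$ over $0<|S|\le n/k$, even if the output may have size up to $k^{\epsilon/2}n/k$.

*Proof:* Apply Theorem 2 with $\delta=\epsilon/8$ and the $\eta$ of Hypothesis H. Put $G=k^{1-3\epsilon/4}-1$.

In the yes case, the equal partition has $\sum_hE(P_h)\le\sum_e\kappa(e)\le mk^\delta$. The three optima are therefore at most $(m/n)k^{1+\delta}$, $mk^\delta$, and $(m/n)k^\delta$, respectively.

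In the no case, every $S$ with $0<\mu(S)\le k^{\epsilon/2-1}$ satisfies

$$E(S)/m\ge\Gamma(S)-\mu(S)\ge\mu(S)\big(k^{-\delta}\mu(S)^{\delta-1}-1\big)\ge G\mu(S).\tag{8}$$

Any k-way partition has at least $k/2$ parts of density at most $2/k$, and (8) applies to them when $L$ is large. Its ratio-cut cost is thus at least $(m/n)kG/2$. A permitted output for problem 2 has connectivity cost $m\sum_h(\Gamma(P_h)-\mu(P_h))\ge mG$. A permitted output for problem 3 has ratio at least $(m/n)G$.

In each problem the two cases differ by a factor of at least $G/(2k^\delta)\ge k^{1-7\epsilon/8}/4$ for large $L$. Since $\log k\ge(\log n)^{1-\delta}$ and $k\to\infty$, the factor in the theorem is $k^{1-\epsilon+o(1)}$, which is smaller. An algorithm achieving it, repeated a constant number of times, would decide satisfiability with bounded error in time $2^{O(L^\eta)}$. □

Theorem 3 applies in particular to every polynomial-time combination of a net model, an eigensolver, and a clustering heuristic. Under Hypothesis H, the exponent of k is optimal both in Theorem 1 and in the algorithm of [8], and the graph guarantees of [6] and [7] have no counterpart for general netlists.

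## V. Comparison of the Two K-Way Metrics

Chan, Schlag, and Zien compared (1) with a metric of Yeh, Cheng, and Lin [18]. In the form given in [1], it is

$$\frac{\frac12\sum_hE(P_h)}{\sum_{g<h}|P_g|\,|P_h|}.\tag{9}$$

For $k=2$ the two metrics are proportional. For large k they behave very differently on netlists.

We use two known algorithms. The first minimizes $\sum_hE(P_h)$ over k-way partitions within a factor 2; it applies because $E$ is symmetric and submodular [19]. The second minimizes $E(S)/|S|$ over sets containing at most half the modules, within a factor $\Lambda=O(\sqrt{\log n})$ with high probability [8].

*Theorem 4:* For every netlist and every $2\le k\le n$, a randomized polynomial-time algorithm finds, with high probability, a partition into exactly k parts that minimizes (9) within a factor $O(\sqrt{\log n})$.

*Proof:* Let an optimal partition have $\sum_hE(P_h)=F$ and largest part of size $n-s$. Every separated pair includes a module outside the largest part, so the optimum is at least $F/(2sn)$. We try all values of $s$ and keep the best result.

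Start with $U=\emptyset$. While $|U|<s/4$, restrict every net to $V\setminus U$ and consider the sets $P_h\setminus U$ other than the largest one. Each contains at most half of $V\setminus U$. Their sizes sum to at least $3s/4$, and their cuts in the restricted netlist sum to at most $F$. The second algorithm therefore finds a set $S$, containing at most half of $V\setminus U$, whose restricted cut is at most $(4\Lambda F/3s)|S|$. Add $S$ to $U$. This increases $E(U)$ by at most that restricted cut. At termination,

$$s/4\le|U|\le5n/8,\qquad E(U)\le\frac{4\Lambda F}{3s}\,|U|.$$

The first algorithm gives a k-way partition whose cuts sum to at most $2F$. Split each of its parts along $U$. This at most doubles the contribution of a net that was already cut, and a newly cut net contributes 2. The cuts now sum to at most $4F+2E(U)$.

Merge pieces on the same side of $U$ until exactly k remain. Merging does not increase the sum of the cuts, and at least $|U|(n-|U|)\ge3n|U|/8$ pairs stay separated. The value of (9) is therefore at most

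$$\frac{2F+E(U)}{3n|U|/8}=O(\Lambda)\,\frac F{sn}.\qquad\square$$

## VI. Conclusion

The k-way ratio cut of a netlist can be approximated within $O(k\log n)$. Under Hypothesis H, the factor k cannot be replaced by $k^{1-\epsilon}$ on general netlists, and the same obstruction applies to the connectivity metric with relaxed balance. It does not apply to metric (9), which does not weight a cut by the size of the part that bears it.

The lower bound is a worst-case statement. Its instances have very large nets, and they have $2^{(\log n)^{1-\delta}}\le k\le n^{o(1)}$. We have not determined the best factor as a function of the net size, or when k is a fixed power of $n$.

## References

[1] P. K. Chan, M. D. F. Schlag, and J. Y. Zien, "Spectral K-way ratio-cut partitioning and clustering," *IEEE Trans. Computer-Aided Design*, vol. 13, pp. 1088–1096, 1994.

[2] C. J. Alpert and A. B. Kahng, "Recent directions in netlist partitioning: A survey," *Integration*, vol. 19, pp. 1–81, 1995.

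[3] S. Schlag, T. Heuer, L. Gottesbüren, Y. Akhremtsev, C. Schulz, and P. Sanders, "High-quality hypergraph partitioning," arXiv:2106.08696, 2021.

[4] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," in *Proc. STOC*, 2012.

[5] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[6] R. Krauthgamer, J. Naor, and R. Schwartz, "Partitioning graphs into balanced components," in *Proc. SODA*, 2009.

[7] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," *SIAM J. Comput.*, vol. 43, pp. 872–904, 2014.

[8] A. Louis and Y. Makarychev, "Approximation algorithms for hypergraph small set expansion and small set vertex expansion," in *Proc. APPROX/RANDOM*, 2014, pp. 339–355.

[9] C. Ambühl, M. Mastrolilli, and O. Svensson, "Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut," *SIAM J. Comput.*, vol. 40, pp. 567–596, 2011.

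[10] OpenAI, "Constant-factor hardness of uniform sparsest cut," preprint, github.com/openai/math, Sept. 2026.

[11] P. Manurangsi, "Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis," arXiv:1705.03581, 2017.

[12] H. Räcke, R. Schwartz, and R. Stotz, "Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection," in *Proc. SPAA*, 2018.

[13] P. A. Papp, G. Anegg, and A. N. Yzelman, "Partitioning hypergraphs is hard: Models, inapproximability, and applications," in *Proc. SPAA*, 2023.

[14] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, pp. 485–497, 2004.

[15] J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou, "Approximation algorithms and hardness of the k-route cut problem," arXiv:1112.3611, 2011.

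[16] S. Khot, "Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique," *SIAM J. Comput.*, vol. 36, pp. 1025–1071, 2006.

[17] D. Lichtenstein, N. Linial, and M. Saks, "Some extremal problems arising from discrete control processes," *Combinatorica*, vol. 9, pp. 269–287, 1989.

[18] C.-W. Yeh, C.-K. Cheng, and T.-T. Y. Lin, "A probabilistic multicommodity-flow solution to circuit clustering problems," in *Proc. ICCAD*, 1992.

[19] L. Zhao, H. Nagamochi, and T. Ibaraki, "Greedy splitting algorithms for approximating multiway partition problems," *Math. Programming*, vol. 102, pp. 167–183, 2005.
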